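# Chained Clifford Maclaurin: Unbiased Polynomial Features of Asymptotically Least Variance for $d\ll m\ll d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact bilinear and higher-order pooling estimate the kernel $\langle x,y\rangle^p$ on $\mathbb R^d$ by an inner product of $m$ random features. Shifted Random Maclaurin lowers the variance of this estimate for $p=2$. We ask how far the variance can be lowered. Fix a degree $p\ge2$ and a cosine $c$ with $0<|c|<1$, and let $d\to\infty$ with $d\ll m\ll d^2$. We prove that the least variance of an unbiased real feature map, in the worst case over unit vectors with cosine $c$, is
$$\frac{1-pc^{2p-2}+(p-1)c^{2p}+o(1)}{m}.$$
A single map, Chained Clifford Maclaurin (CCM), attains this value at all such angles. Its fast version, CCM+, runs in $O(pm\log m)$ time. The value lies strictly below the variance $(1+c^{2p})/m$ of a dense Gaussian projection of $x^{\otimes p}$. For $m\ll d$, we prove that the Gaussian value is asymptotically optimal at the same angles.

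## Introduction

Bilinear pooling represents local features $x_1,\dots,x_N\in\mathbb R^d$ by $\sum_i x_ix_i^\top$. Higher-order pooling uses $\sum_i x_i^{\otimes p}$. Compact pooling (Gao et al. 2016; Cui et al. 2017) replaces these large objects by $\sum_i\phi(x_i)$, where $\phi$ is a random map into $\mathbb R^m$ with
$$\mathrm E\langle\phi(x),\phi(y)\rangle=\langle x,y\rangle^p. \tag{1}$$
By homogeneity, it suffices to consider unit vectors. We call $\phi$ *unbiased* if Eq. (1) holds for all unit $x,y$. Throughout, $d\ge3$, $p\ge2$, $c=\langle x,y\rangle$ and $q=c^2$.

Yu, Li, and Li (2021) proposed Shifted Random Maclaurin (SRM). Their main theorem shows that, for $p=2$, reusing projections through cyclic shifts reduces the variance of Random Maclaurin (RM). It leaves open how small the variance can be. We study
$$V^*(c)=\inf_{\phi\text{ unbiased}}\ \sup_{\|x\|=\|y\|=1,\ \langle x,y\rangle=c}\mathrm{Var}\langle\phi(x),\phi(y)\rangle .$$
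The infimum places no restriction on the form or the running time of $\phi$, and it allows $\phi$ to be tuned to $c$.

A natural benchmark is a dense Gaussian projection of $x^{\otimes p}$, whose variance is $(1+q^p)/m$. Define
$$B_p(q)=1-q^p-pq^{p-1}(1-q)=\sum_{j=2}^p\binom pj q^{p-j}(1-q)^j .$$
Our main result, Theorem 4, states that for fixed $p$ and fixed $0<|c|<1$, as $d\to\infty$,
$$mV^*(c)\longrightarrow
\begin{cases}
1+q^p, & m/d\to0,\\
B_p(q), & m/d\to\infty\ \text{ and }\ m/d^2\to0.
\end{cases} \tag{2}$$
For bilinear pooling, $B_2(q)=(1-q)^2$. The corresponding worst-case constant of SRM with $K$ shifts is $(1+q)^2+2Kq(1+q)$.

The result has three parts:

- We construct CCM and compute its variance for each fixed degree, uniformly over pairs of unit vectors.
- We give a version, CCM+, that is exactly unbiased, obeys the same variance formula, and takes $O(pm\log m)$ time.
- We prove a lower bound for all unbiased feature maps, separately at each cosine $0<|c|<1$. It is sharp in both regimes of Eq. (2).

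## Related Work

One line of work designs better sketches. RM (Kar and Karnick 2012) and Tensor Sketch (Pham and Pagh 2013, 2025) have variance at most $(3^p-1)/m$ on unit vectors. Ahle et al. (2020) remove the exponential dependence on $p$ by composing degree-two sketches, and our chain uses this idea of composition. Orthogonal projections were used for variance reduction by Yu et al. (2016).

The closest constructions use complex products (Wacker, Ohana, and Filippone 2023; Wacker, Kanagawa, and Filippone 2024). Their Complex-to-Real (CtR) sketches have variance at most $(2^{p+1}-2)/m$, a bound that Sharma et al. (2026) recently obtained for a CtR Tensor Sketch. For $p=2$ and $m\gg d$, the structured variant CtR-ProductSRHT reaches the Gaussian benchmark. Complex multiplication is the case $r=2$ of the classical Hurwitz–Radon products used below. Kac's walk as a fast rotation was suggested by Ailon and Chazelle (2006) and analyzed by Jain et al. (2022) and Pillai, Smith, and Vaikuntanathan (2026).

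A second line proves limits. Wacker, Kanagawa, and Filippone (2024) minimize the variance within the class of product sketches with i.i.d. weights. Our bound covers every unbiased map. It uses the rank inequality of Welch (1974) and the positivity of Gegenbauer coefficients (Schoenberg 1942). We compare two expansions of one polynomial that both have sign constraints, in the spirit of linear programming bounds for codes (Delsarte, Goethals, and Seidel 1977; Rains 1999).

## Random Maclaurin and Its Shifted Version

SRM draws two $D\times d$ sign matrices. It multiplies projection $i$ of the first with projections $i,\dots,i+K-1 \pmod D$ of the second, where $K\le D$. This gives $m=KD$ features, and $K=1$ is RM.

For a random sign vector $w$, the product $\langle w,x\rangle\langle w,y\rangle$ has mean $c$ and variance $\tau=1+q-2\sum_ix_i^2y_i^2$. Write these products as $c+\zeta_i$ for the first matrix and $c+\zeta_i'$ for the second. The SRM estimate is
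$$q+\frac cD\sum_i(\zeta_i+\zeta'_i)+\frac1{KD}\sum_{i,k}\zeta_i\zeta'_{i+k}.$$
The random terms are uncorrelated, so
$$m\,\mathrm{Var}_{\rm SRM}=\tau^2+2K\tau q. \tag{3}$$
At equal $D$, this gives the ratio $\frac1K+\frac{K-1}K\cdot\frac2{t+2}$ of Yu, Li, and Li (2021, Theorem 1), with $t=\tau/q$. The expression printed there for $t$ is different, and we use the one just derived.

## Chained Clifford Maclaurin (CCM)

RM multiplies a running feature vector by a diagonal matrix that depends linearly on $x$. Such a matrix distorts lengths. CCM uses a matrix that also depends linearly on $x$ but is nearly orthogonal.

We need the Hurwitz–Radon theorem (see Shapiro 2000). If $b=2^{4a+e}$ with $0\le e\le3$, and $r\le\rho(b):=8a+2^e$, then there are $b\times b$ signed permutation matrices $E_1,\dots,E_r$ with
$$E_i^\top E_j+E_j^\top E_i=2\delta_{ij}I .$$
Here $2\log_2b\le\rho(b)\le\min(b,\,2\log_2b+2)$. The choices $r=b=1,2,4,8$ correspond to real, complex, quaternion and octonion multiplication. The matrix $\Gamma(u)=\sum_iu_iE_i$ satisfies
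$$\Gamma(u)^\top\Gamma(v)+\Gamma(v)^\top\Gamma(u)=2\langle u,v\rangle I. \tag{4}$$

Choose an integer $L\ge d/r$, and set $n=rL$ and $m=bL$, so that $d\le n\le m$. Split $u\in\mathbb R^n$ into blocks $u_{(1)},\dots,u_{(L)}\in\mathbb R^r$, and define
$$T(u)=\sqrt L\ \mathrm{diag}\big(\Gamma(u_{(1)}),\dots,\Gamma(u_{(L)})\big)\in\mathbb R^{m\times m}.$$
Inputs are padded with zeros where needed.

> **Algorithm 1: Chained Clifford Maclaurin**
>
> **Input:** $x\in\mathbb R^d$. **Output:** $\phi_{\rm CCM}(x)\in\mathbb R^m$.
>
> 1. Draw independent Haar matrices $W_j\in O(n)$ and $R_j\in O(m)$ for $1\le j<p$, shared by all inputs.
> 2. Set $z_1\leftarrow x$.
> 3. For $j=1,\dots,p-1$, set $z_{j+1}\leftarrow T(W_jx)\,R_jz_j$.
> 4. Return $z_p$.

**Theorem 1.** *CCM is unbiased. Uniformly over unit $x,y$ and all admissible $r,b,L$,*
$$m\,\mathrm{Var}\langle\phi_{\rm CCM}(x),\phi_{\rm CCM}(y)\rangle=B_p(q)+\frac2r\sum_{j=1}^{p-1}(q^j+q^{p-1})+O_p(1/n).$$

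The proof uses two lemmas. For vectors $z,z'$, write $N=\|z\|^2\|z'\|^2$ and $X=\langle z,z'\rangle^2$. For a square matrix $M$, let $M_+$ be its traceless symmetric part and $M_-$ its antisymmetric part. The first lemma is standard.

**Lemma 1.** *For Haar $R\in O(k)$ with $k\ge3$, the variable $(Rz)^\top M(Rz')$ has mean $\langle z,z'\rangle\,\mathrm{tr}M/k$ and variance*
$$\|M_+\|_F^2\,\frac{N+X-2X/k}{(k-1)(k+2)}+\|M_-\|_F^2\,\frac{N-X}{k(k-1)} .$$

*Proof.* The variable equals $\langle M,RZR^\top\rangle$ with $Z=zz'^\top$. The traceless symmetric and the antisymmetric matrices are inequivalent, absolutely irreducible representations of $O(k)$, of dimensions $(k-1)(k+2)/2$ and $k(k-1)/2$. By Schur orthogonality, their contributions are centered and uncorrelated. Each has variance $\|M_\pm\|_F^2\|Z_\pm\|_F^2$ divided by the dimension. Finally, $\|Z_+\|_F^2=(N+X)/2-X/k$ and $\|Z_-\|_F^2=(N-X)/2$. ∎

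**Lemma 2.** *Fix unit $x,y$ and any $z,z'\in\mathbb R^m$. For independent Haar $W,R$, let $\xi=\langle T(Wx)Rz,\,T(Wy)Rz'\rangle$. Then $\mathrm E\xi=c\langle z,z'\rangle$ and, with an absolute implied constant,*
$$m\,\mathrm{Var}\,\xi=(1-q)(N-X)+\tfrac2r(qN+X)+O(N/n).$$

*Proof.* Put $u=Wx$, $v=Wy$ and $M=T(u)^\top T(v)$. By Eq. (4), block $a$ of $M$ has symmetric part $L\langle u_{(a)},v_{(a)}\rangle I_b$. Hence $\mathrm{tr}M=mc$, and $\mathrm E[\xi\mid W]=c\langle z,z'\rangle$ for every $W$.

The same block is $L\|u_{(a)}\|\|v_{(a)}\|$ times an orthogonal matrix. Therefore
$$\|M_+\|_F^2=b\sum_a\big(L\langle u_{(a)},v_{(a)}\rangle-c\big)^2,$$
$$\|M_-\|_F^2=bL^2\sum_a\big(\|u_{(a)}\|^2\|v_{(a)}\|^2-\langle u_{(a)},v_{(a)}\rangle^2\big).$$

For the first sum, apply Lemma 1 to $W$ and $L$ times the projector onto block $a$. The traceless part of that matrix has squared norm $n(n-r)/r$, so
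$$\frac{\mathrm E\|M_+\|_F^2}m=\frac{n(n-r)(1+q-2q/n)}{r(n-1)(n+2)}=\frac{1+q}r+O(1/n).$$

By Lagrange's identity, each term of the second sum consists of $\binom r2$ squares $(u_iv_j-u_jv_i)^2$. All $\binom n2$ such squares have the same law and add up to $1-q$. Thus
$$\frac{\mathrm E\|M_-\|_F^2}m=(1-q)\Big(1-\frac1r\Big)\frac n{n-1}.$$

Now apply Lemma 1 to $R$, and use $n\le m$ and $X\le N$:
$$m\,\mathrm{Var}\,\xi=\frac{(1+q)(N+X)}r+\Big(1-\frac1r\Big)(1-q)(N-X)+O(N/n).$$
Rearranging gives the claim. ∎

*Proof of Theorem 1.* Let $z_j,z_j'$ be the states for inputs $x,y$. Lemma 2 gives $\mathrm E\langle z_j,z'_j\rangle=c^j$ by induction.

With equal inputs, it gives $\mathrm E\|z_j\|^2=1$ and $\mathrm E\|z_{j+1}\|^4\le(1+O(1/m))\,\mathrm E\|z_j\|^4$. So $\mathrm{Var}\|z_j\|^2=O_p(1/m)$ for $j\le p$. By Cauchy–Schwarz, $\mathrm E\|z_j\|^2\|z'_j\|^2=1+O_p(1/m)$.

Let $V_j=\mathrm{Var}\langle z_j,z'_j\rangle$, so $V_1=0$. The law of total variance and Lemma 2 give $V_{j+1}=qV_j+O_p(1/m)$. Hence $\mathrm E\langle z_j,z_j'\rangle^2=q^j+O_p(1/m)$. Substituting both estimates into Lemma 2 yields
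$$mV_{j+1}=q\,mV_j+(1-q)(1-q^j)+\tfrac2r(q+q^j)+O_p(1/n).$$
Since $B_1=0$ and $B_{j+1}=qB_j+(1-q)(1-q^j)$, the theorem follows. ∎

## From CCM to CCM+

Dense rotations cost $O(m^2)$ per input. Lemma 2 uses only their moments up to order four, so cheaper rotations suffice.

A *Kac step* in $\mathbb R^k$ rotates a uniformly chosen coordinate plane by a uniform angle. CCM+ replaces each Haar matrix of size $k\in\{n,m\}$ by an independent copy of $\Pi Q$. Here $Q$ is a product of $\lceil10k\ln m\rceil$ independent Kac steps, and $\Pi$ is an independent uniform signed permutation.

**Theorem 2.** *Theorem 1 also holds for CCM+, which takes $O(pm\log m)$ arithmetic operations per input. For every $m\ge d$, its parameters can be chosen, padding the output with zeros if necessary, so that for all unit $x,y$,*
$$m\,\mathrm{Var}\langle\phi_{\rm CCM+}(x),\phi_{\rm CCM+}(y)\rangle\le B_p(q)+O_p\!\left(\frac1{\log(2m/d)}\right).$$

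*Proof.* We first check that Lemma 2 still holds. The mean is unchanged, because $\mathrm E\,\Pi^\top M\Pi=(\mathrm{tr}M/m)I$.

For $k\ge3$, Kac's walk has spectral gap $\frac{k+2}{2k(k-1)}\ge\frac1{2k}$ on $L^2(SO(k))$ (Maslen 2003; Carlen, Carvalho, and Loss 2003). Its transition operator is an average of orthogonal projections, so it is positive semidefinite. Every irreducible representation occurs in $L^2(SO(k))$. Also, multiplication by $\Pi$ turns Haar measure on $SO(k)$ into Haar measure on $O(k)$. Therefore
$$\big\|\mathrm E(\Pi Q)^{\otimes4}-\mathrm E_{\rm Haar}R^{\otimes4}\big\|_{\rm op}\le m^{-5}.$$
Replacing one rotation thus changes the second moment of a form $(Rz)^\top M(Rz')$ by at most $m^{-5}\|M\|_F^2\|z\|^2\|z'\|^2$.

We have $\|T(u)\|_{\rm op}\le\sqrt L\|u\|$. So $\xi$, viewed as a bilinear form in $(Rz,Rz')$, has squared Frobenius norm at most $mL^2\le m^3$. Viewed as a form in $(Wx,Wy)$, it has squared Frobenius norm at most $nL^2N\le m^3N$. Replacing $R$ and then $W$ changes $m\,\mathrm{Var}\,\xi$ by at most $2N/m$. Lemma 2, and hence Theorem 1, remain valid.

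Each rotation costs $O(m\log m)$. Applying $T(u)$ costs $O(rm)$, and $r=O(\log m)$.

For the last claim, let $b$ be the largest power of two with $b\le\sqrt{m/d}$. Take $r=\rho(b)$ and $L=\lfloor m/b\rfloor$. Then $L\ge\max(d,r)$ and $r\ge\max(1,\log_2(m/d)-2)$. Using $bL$ of the $m$ coordinates loses a factor of at most $1+1/r$. All error terms are therefore $O_p(1/r)$. ∎

**Remark 1.** For $p=2$, the linear map $\Phi(A)=\sum_iT(W_1e_i)R_1Ae_i$ satisfies $\Phi(xx^\top)=\phi(x)$. Like the SRM+ of Yu, Li, and Li (2021), it can be applied to a pooled matrix after square-root normalization.

## Optimality Among All Unbiased Feature Maps

Write $a_+=\max(a,0)$ for real $a$, and put
$$\Delta=1+q^p-B_p(q)=2q^p+pq^{p-1}(1-q),\qquad \Lambda=B_p(q)+\Delta\Big(1-\frac{pm}d\Big)_+ .$$

**Theorem 3.** *For each $p\ge2$ and $0<|c|<1$, there is a constant $C=C(p,c)$ such that, for all $d\ge3$ and $m\ge1$,*
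$$mV^*(c)\ge\Lambda-C\,(m/d^2)^{1/4}.$$

**Theorem 4 (main result).** *Fix $p\ge2$ and $0<|c|<1$, and let $d\to\infty$.*

1. *If $m/d\to0$, then $mV^*(c)\to1+c^{2p}$.*
2. *If $m/d\to\infty$ and $m/d^2\to0$, then $mV^*(c)\to1-pc^{2p-2}+(p-1)c^{2p}$. CCM+ attains this limit with parameters independent of $c$.*

*Proof.* Theorem 3 gives both lower bounds. The Gaussian projection gives the first upper bound, and Theorem 2 gives the second. ∎

The rest of this section proves Theorem 3. Constants depend only on $p$ and $c$, and may change from line to line.

### Spherical Harmonics

We write $\mathrm{avg}$ for the average over the unit sphere. Let $\mu_c$ be the rotation-invariant law on unit pairs with cosine $c$, and let $\|\cdot\|_c$ be the norm of $L^2(\mu_c)$.

Let $G_k=G_k^{(d)}$ be the Gegenbauer polynomial of degree $k$ for $S^{d-1}$, normalized by $G_k(1)=1$. It has the parity of $k$, satisfies $|G_k|\le1$ on $[-1,1]$, and solves
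$$(1-c^2)G''-(d-1)cG'+k(k+d-2)G=0 .$$
For fixed $k$, this equation shows that the coefficient of $c^{k-2i}$ is $O(d^{-i})$, and that
$$G_k(c)=\kappa_k\Big(c^k-\frac{k(k-1)}{2(d+2k-4)}c^{k-2}+\cdots\Big),\qquad\kappa_k=1+O(1/d). \tag{5}$$
Expand $G_p^2=\sum_{\ell=0}^pa_\ell G_{2\ell}$. Comparing coefficients from the top down gives
$$a_{p-1}=\frac{p(2p-1)-p(p-1)}d+O(d^{-2})=\frac{p^2}d+O(d^{-2}),\qquad a_\ell=O(d^{-2})\quad(\ell\le p-2). \tag{6}$$

We use four facts about a spherical harmonic $Y$ of degree $k$. The first three are classical (Müller 1966; Dai and Xu 2013), and the fourth is due to Duoandikoetxea (1987).

- **(H1)** The average of $Y$ over $\{x:\langle x,y\rangle=c\}$ is $G_k(c)Y(y)$.
- **(H2)** For fixed unit $y$, there are harmonics $Y_j$ of degree $j$ on the unit sphere of $y^\perp$ such that
$$Y(y\cos\theta+z\sin\theta)=\sum_{j=0}^k(\sin\theta)^j\,G^{(d+2j)}_{k-j}(\cos\theta)\,Y_j(z).$$
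- **(H3)** The spherical gradient satisfies $\mathrm{avg}\|\nabla Y\|^2=k(k+d-2)\,\mathrm{avg}\,Y^2$.
- **(H4)** $(\mathrm{avg}\,Y^4)^{1/4}\le3^{k/2}(\mathrm{avg}\,Y^2)^{1/2}$.

### Harmonic Features

Let $f:S^{d-1}\to\mathbb R^m$ be a deterministic map whose coordinates are harmonics of degree $p$. Put $t=\mathrm{avg}\|f\|^2$. Decompose the matrix-valued function $ff^\top$ into harmonics as $\sum_{\ell=0}^pF_{2\ell}$, and let $w_\ell=\mathrm{avg}\|F_{2\ell}\|_F^2$. Define
$$S=\sum_{\ell=0}^{p-2}q^\ell B_{p-\ell}(q)\,w_\ell+\Delta t^2\Big(\frac1m-\frac pd\Big)_+ .$$
The constant $m\times m$ matrix $F_0$ has trace $t$, so $w_0\ge t^2/m$. The weights $q^\ell B_{p-\ell}(q)$ are positive because $0<q<1$. Hence
$$S\ge t^2\Lambda/m,\qquad\sum_{\ell\le p-2}w_\ell\le CS. \tag{7}$$

**Lemma 3.** *Let $U$ be the variance of $\langle f(x),f(y)\rangle$ under $\mu_c$. For $d\ge d_0(p,c)$,*
$$\sqrt U\ge(1-C/d)\sqrt S-Ct/d .$$

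*Proof.* We expand $U$, as a function of the cosine, in two ways.

*First expansion.* By (H1), $\langle f(x),f(y)\rangle$ has mean $tG_p(c)$. Its square is $\langle f(x)f(x)^\top,f(y)f(y)^\top\rangle$, which has mean $\sum_\ell w_\ell G_{2\ell}(c)$. So
$$U=\sum_{\ell=0}^pv_\ell\,G_{2\ell}(c),\qquad v_\ell=w_\ell-t^2a_\ell. \tag{8}$$

*Second expansion.* For each $y$, apply (H2) to the harmonic $x\mapsto\langle f(x),f(y)\rangle-tG_p(\langle x,y\rangle)$. Call its components $Y_{j,y}$. They are orthogonal as functions of $z$. Define $\beta_j\ge0$ by $\binom pj\beta_j=\mathrm{avg}_{y,z}\,Y_{j,y}(z)^2$. Then
$$U=\sum_{j=0}^p\beta_j\binom pj(1-q)^j\,G^{(d+2j)}_{p-j}(c)^2. \tag{9}$$

*Comparison.* Eqs. (8) and (9) hold for every cosine, with coefficients independent of it. They are identities between polynomials in $q$ of degree at most $p$. Up to coefficient errors $O(1/d)$, the polynomials in Eq. (8) are $q^\ell$ and those in Eq. (9) are $\binom pjq^{p-j}(1-q)^j$. Both limiting families are bases. Hence $\max|v_\ell|\le C\max\beta_j$ for large $d$.

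At our fixed $c$, each $\beta_j$ in Eq. (9) is multiplied by a number bounded away from zero. So $\max\beta_j\le CU$. Using $q^\ell=\sum_j\binom{p-\ell}jq^{p-j}(1-q)^j$, we obtain
$$\binom pj\beta_j=\sum_{\ell=0}^{p-j}\binom{p-\ell}jv_\ell+O(U/d), \tag{10}$$
$$U=\sum_{j=0}^p\beta_j\binom pjq^{p-j}(1-q)^j+O(U/d). \tag{11}$$

*The terms $j\ge2$.* By Eqs. (10) and (6), their total in Eq. (11) is
$$\sum_{\ell\le p-2}q^\ell B_{p-\ell}(q)\,v_\ell+O(U/d)=\sum_{\ell\le p-2}q^\ell B_{p-\ell}(q)\,w_\ell+O(t^2/d^2+U/d).$$

*The terms $j\le1$.* Let $h=\|f\|^2-t$. Evaluating (H2) and its derivative at $\theta=0$ gives $Y_{0,y}=h(y)$ and $Y_{1,y}(z)=\frac12\langle\nabla h(y),z\rangle$. Since $h$ has degree at most $2p$, (H3) gives
$$p\beta_1=\frac{\mathrm{avg}\|\nabla h\|^2}{4(d-1)}\le\frac{2p(2p+d-2)}{4(d-1)}\,\beta_0 .$$
Thus $\beta_0\ge2\beta_1-CU/d$, and these two terms total at least $\Delta\beta_1-CU/d$.

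By Eqs. (10) and (6), together with $w_0\ge t^2/m$ and $w_\ell\ge0$,
$$\beta_1=\sum_{\ell<p}\Big(1-\frac\ell p\Big)v_\ell+O(U/d)\ge t^2\Big(\frac1m-\frac pd\Big)-\frac{Ct^2}{d^2}-\frac{CU}d .$$
Since $\beta_1\ge0$, the bracket on the right may be replaced by its positive part.

Adding the two groups of terms gives $(1+C/d)U\ge S-Ct^2/d^2$. Taking square roots proves the lemma. ∎

### Proof of Theorem 3

Let $\eta=(m/d^2)^{1/4}$. Since $\Lambda\le2$, we may assume that $\eta$ is below a small constant; otherwise the claim holds for a large enough $C$. As $1/d\le\eta^2$, this also makes $d$ large. Let $\phi$ be unbiased, and let $V$ be the supremum of its variance over unit pairs with cosine $c$.

*Step 1: the features are polynomials.* This step extends an observation of Daniely et al. (2017, Lemma 8). Choose unit vectors $x_i$ whose tensor powers form a basis of the symmetric $p$-tensors. Write $x^{\otimes p}=\sum_i\lambda_i(x)x_i^{\otimes p}$, where each $\lambda_i$ is a homogeneous polynomial of degree $p$. By Eq. (1),
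$$\mathrm E\Big\|\phi(x)-\sum_i\lambda_i(x)\phi(x_i)\Big\|^2=\Big\|x^{\otimes p}-\sum_i\lambda_i(x)x_i^{\otimes p}\Big\|^2=0 .$$
So we may replace $\phi$ by this random polynomial map without changing any variance.

On the sphere, write $\phi=f+g$. Here $f$ is the harmonic component of degree $p$, and $g$ collects the degrees $p-2,p-4,\dots$. Define $t,w_\ell,S,U$ from $f$ as above, and let $\gamma=\mathrm{avg}\|g\|^2$. Projecting Eq. (1) onto degree $p$ in both variables gives $\mathrm E\langle f(x),f(y)\rangle=G_p(\langle x,y\rangle)/\kappa_p$. Since $\mathrm E(t+\gamma)=1$, Eq. (5) yields
$$\mathrm Et=1-O(1/d),\qquad\mathrm E\gamma=O(1/d). \tag{12}$$

*Step 2: the lower harmonics cancel little of the error.* Fix a realization of $\phi$. By the triangle inequality and (H4),
$$(\mathrm{avg}\|g\|^4)^{1/2}\le\sum_i(\mathrm{avg}\,g_i^4)^{1/2}\le C\gamma .$$
Hence $\|\langle g(x),g(y)\rangle\|_c\le C\gamma$.

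The function $gg^\top$ has degree at most $2p-4$, so it is orthogonal to $F_{2p-2}$ and $F_{2p}$. By (H1), Cauchy–Schwarz and Eq. (7),
$$\|\langle f(x),g(y)\rangle\|_c^2=\sum_{\ell\le p-2}G_{2\ell}(c)\,\mathrm{avg}\langle F_{2\ell},gg^\top\rangle\le C\gamma\Big(\sum_{\ell\le p-2}w_\ell\Big)^{1/2}\le C\gamma\sqrt S .$$
The arithmetic–geometric mean inequality then gives $2\|\langle f(x),g(y)\rangle\|_c\le\eta\sqrt S+C\gamma/\eta$.

Let $e(x,y)=\langle\phi(x),\phi(y)\rangle-c^p$. Its norm $\|e\|_c$ is at least the standard deviation of $\langle\phi(x),\phi(y)\rangle$ under $\mu_c$. The triangle inequality, the symmetry of $\mu_c$, Lemma 3 and Eq. (7) give
$$\|e\|_c\ge\sqrt U-\eta\sqrt S-\frac{C\gamma}\eta\ge\Big(1-\eta-\frac Cd\Big)\,t\sqrt{\frac\Lambda m}-\frac{Ct}d-\frac{C\gamma}\eta .$$

*Step 3: average over $\phi$.* By Tonelli's theorem and Jensen's inequality, $V\ge\mathrm E\|e\|_c^2\ge(\mathrm E\|e\|_c)^2$. Using Eq. (12) and $\sqrt m/d=\eta^2$, we get
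$$\sqrt{mV}\ge\sqrt\Lambda-C\Big(\eta+\frac1d+\frac{\sqrt m}{\eta d}\Big)\ge\sqrt\Lambda-C\eta .$$
Since $\Lambda\le2$, it follows that $mV\ge\Lambda-C\eta$. ∎

**Remark 2.** The restriction $c\ne0$ is necessary. With independent sign vectors $s_i$, the map $x\mapsto\langle s_1,x\rangle\cdots\langle s_{p-1},x\rangle\,x$ is unbiased, has $m=d$, and is exact on orthogonal pairs.

## Comparisons With State-of-the-art Methods

Table 1 compares bilinear methods at equal output length $m\gg d$. It uses well-spread pairs, meaning $\sum_ix_i^2y_i^2\to0$. The RM and SRM rows follow from Eq. (3). The CtR rows are computed from Table 1 of Wacker, Ohana, and Filippone (2023). The numerical column takes $c=2/\pi$, the limiting cosine in the half-normal model of ReLU features used by Yu, Li, and Li (2021).

| Method | Limit of $m\cdot\mathrm{Var}$ | At $c=2/\pi$ | Time per input |
|---|---|---|---|
| RM | $(1+q)(1+3q)$ | 3.11 | $O(dm)$ |
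| SRM | $(1+q)^2+2Kq(1+q)$ | 11.09 ($K=8$) | $O(dm/K+m)$ |
| CtR Rademacher | $1+2q+3q^2$ | 2.30 | $O(dm)$ |
| CtR-ProductSRHT | $1+q^2$ | 1.16 | $O(m+d\log d)$ |
| Gaussian projection of $xx^\top$ | $1+q^2$ | 1.16 | $O(d^2m)$ |
| CCM+, $r=b=8$ | $(1-q)^2+q/2$ | 0.56 | $O(m\log m)$ |
| CCM+, $r\to\infty$ | $(1-q)^2$ | **0.35** | $O(m\log m)$ |
| Lower bound on $mV^*$ ($m\ll d^2$, $0<q<1$) | $(1-q)^2$ | **0.35** | unrestricted |

Table 1: Variance constants for $p=2$. At equal $m$, SRM uses $K$ times fewer projections than RM, which explains its larger constant.

## Conclusion

For each fixed degree and each cosine $0<|c|<1$, we determined the asymptotically least worst-case variance of unbiased real polynomial features in two regimes. A Gaussian projection is optimal when $m\ll d$. When $d\ll m\ll d^2$, the optimum drops to $B_p(c^2)/m$, and CCM+ attains it in near-linear time.

Several questions remain open. Our upper bound approaches the optimum only at rate $1/\log(m/d)$. The bounds do not match when $m/d$ tends to a positive constant, and Theorem 3 does not determine the optimum once $m$ is of order $d^2$. The results are theoretical, and we have not measured their effect on recognition accuracy.
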